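# The Weakest Stimulus That Suppresses Chaos in a Random Recurrent Network

Claude

*Autonomous unpublished manuscript*

## Abstract

External input can eliminate the trial-to-trial variability produced by a chaotic neural circuit. We ask how weak such an input can be if its waveform is arbitrary and its designer knows every synapse. We consider open-loop stimuli applied to a spontaneously active random tanh network of gain $g>1$, and take the limit of large size before that of long time. Up to absolute constants, the least root-mean-square amplitude that removes the variability is $g(1-1/g)^{7/2}$. A constant stimulus computed from the connectivity attains this order, and no time-dependent stimulus improves on it. Stimuli chosen independently of the connectivity, including randomly phased sinusoids at their resonant frequency, need an amplitude at least of order $g(1-1/g)^{3/2}$. The proof rests on a mean-field description of trial-to-trial fluctuations that holds for all stimuli simultaneously, and on an extension of Gordon's comparison inequality from a single vector to a trajectory.

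---

The responses of cortical neurons become more reproducible when a stimulus is presented [1]. Randomly connected networks, which are chaotic at strong coupling [2], offer an explanation. Rajan, Abbott and Sompolinsky [3] found that a sinusoidal drive with random phases abolishes the chaos above a critical amplitude, and that this amplitude is smallest at a nonzero frequency. Frequency, however, is only one feature of a stimulus. The inputs to a real circuit may have any time course, and they may be adapted to its synapses. How to structure them for optimal suppression has remained unclear [4], in part because standard mean-field theory assumes that input and connectivity are independent. Here we find the order of the smallest critical amplitude at every gain above one.

We use the model of [3] with its symmetric rate function ($r_0=1$),
$$
\frac{dx_i}{dt}=-x_i+\sum_{j=1}^NJ_{ij}\tanh x_j+H_i(t),\tag{1}
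$$
where the $J_{ij}$ are independent centered Gaussians of variance $g^2/N$. Put
$$\epsilon=1-1/g\in(0,1),\qquad \|v\|^2=N^{-1}\sum_i v_i^2 .$$
Each trial starts from $x(0)=g\sqrt\epsilon\,\xi$, with a fresh standard Gaussian vector $\xi$. A *stimulus* is any measurable $H(t)$ that is the same on all trials. It may depend on $J$. Its *amplitude* is $\sup_t\|H(t)\|$. The counterpart of the chaotic variance of [3] is
$$
\sigma^2(t)=\mathbb E_\xi\big\|\tanh x(t)-\mathbb E_\xi\tanh x(t)\big\|^2 .
$$

**Theorem.** *There are absolute constants $c,C>0$, and for each $g>1$ a time $t_0(g)$, with the following properties.*

*(a) Fix $T>t_0$. With probability tending to one as $N\to\infty$, every stimulus that vanishes before $t_0$ and has amplitude at most $cg\epsilon^{7/2}$ leaves $\sigma^2(t)\ge c\epsilon$ throughout $[t_0,T]$.*

*(b) For any fixed onset time there is a $J$-dependent stimulus, zero before the onset and constant after it, with amplitude at most $Cg\epsilon^{7/2}$, such that*
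$$\limsup_{N\to\infty}\mathbb E\,\sigma^2(t)\le C'e^{-c\epsilon^2t}\quad\text{for all }t .$$
*Here $C'$ depends on $g$ and the onset time.*

*(c) For a stimulus that is independent of $J$ and vanishes before $t_0$, the conclusion of (a) holds up to amplitude $cg\epsilon^{3/2}$.*

The delay $t_0$ lets spontaneous activity develop. Part (c) covers the sinusoids of [3] at every frequency, so near the onset of chaos tuning lowers the required amplitude by a factor at least of order $(g-1)^{-2}$. At large gain, the required amplitude grows linearly in $g$ however the stimulus is designed.

The exponent has a simple interpretation. Chaotic fluctuations, of size $\epsilon^{1/2}$, reduce the effective gain until the trial-averaged response is stable with a margin of order $\epsilon^2$. A tuned pattern can return onto itself through the connections, which amplifies it by $\epsilon^{-2}$. Its spread into other patterns contributes a further $\epsilon^{-1}$. Most of the proof shows that no stimulus can use the nonlinearity to gain more.

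Dividing $x$ and $H$ by $g$ gives
$$
\dot x=-x+W\psi(x)+H,\qquad W=J/g,\qquad \psi(u)=\tanh(gu),\qquad x(0)=\sqrt\epsilon\,\xi .\tag{2}
$$
From now on, $I$ bounds the amplitude in these units. We work on the event $\|W\|_{\rm op}\le3$, whose probability tends to one. For random variables, $\|\cdot\|$ is the $L^2$ norm.

We first recall ordinary mean-field theory. Suppose that $\dot z=-z+Wf$ with $f_i=F_i(t,z_i)$, where the $F_i$ and $z(0)$ are independent of $W$. Let the $F_i$ be uniformly bounded, uniformly Lipschitz in $z_i$, and piecewise Lipschitz in time in the root-mean-square sense. In network averages over one or two trials, $Wf$ may then be replaced, as $N\to\infty$, by a centered Gaussian field. This field is independent of the data, and its covariance is the network average of the corresponding products of $f$.

This follows from Gaussian conditioning [5]. The Euler scheme has an error uniform in $N$. It presents finitely many vectors $f^m$ to $W$, each determined by the earlier products. If $e^l$ is their Gram–Schmidt basis, the $We^l$ are independent standard Gaussian vectors, and $Wf^m=\sum_la_{ml}We^l$, where $aa^{\mathsf T}$ is the Gram matrix of the $f^m$. The law of large numbers, uniformly over bounded coefficients $a$, and induction on $m$ give the claim.

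For a tuned stimulus, this description survives for the fluctuations around the trial average. Given a random scalar path $b(t)$, let $z(t)$ be an independent centered Gaussian process whose covariance $\Delta$ solves
$$
\begin{gathered}
(\partial_t+1)(\partial_s+1)\Delta(t,s)=K(t,s),\qquad \Delta(t,0)=\Delta(0,t)=\epsilon e^{-t},\\
K(t,s)=\mathbb E_b\,{\rm Cov}_z\big(\psi(b(t)+z(t)),\,\psi(b(s)+z(s))\big).
\end{gathered}\tag{3}
$$
Gaussian differentiation shows that $K$ is Lipschitz in the entries of $\Delta$. Picard iteration therefore gives a unique solution, which on bounded intervals is Lipschitz in $b$ for the norm $\sup_t\|b(t)\|$. Since $\psi$ is increasing, $K\ge0$ and $\Delta>0$. Write
$$q(t)=\Delta(t,t),\qquad \psi_t(u)=\mathbb E_z\,\psi(u+z(t)).$$

**Lemma 1.** *Fix $g,T,I$. Regard $b(t)=\mathbb E_\xi x(t)$ as a random path by choosing a neuron uniformly. Uniformly over $t\le T$ and over all stimuli of amplitude at most $I$,*
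$$
|\sigma^2(t)-K(t,t)|+\|\mathbb E_\xi\psi(x(t))-\psi_t(b(t))\|\to0\quad\text{in probability.}\tag{4}
$$

*Proof.* Constants in this proof may depend on $g,T,I$. Every trial average lies in the set $\mathcal B$ of paths with $b(0)=0$ and $\|\dot b\|\le C$. At any fixed accuracy, $\mathcal B$ has a net of size $e^{O(N)}$. For arbitrary $b\in\mathcal B$, consider
$$
\dot z=-z+Wf,\qquad f=\psi(b+z)-\mathbb E_\xi\psi(b+z),\qquad z(0)=\sqrt\epsilon\,\xi .\tag{5}
$$
If $b$ is the actual trial average, the solution is $x-b$. Let $e(W,b)$ be the supremum over $t\le T$ of the left side of (4), with $b+z$ in place of $x$.

First let $b$ be deterministic, and subtract $\psi_t(b)$ in (5) instead of the trial average. By ordinary mean-field theory, two trials give independent Gaussian processes with covariance (3). Their vectors $f$ are thus asymptotically orthogonal, so $\|\mathbb E_\xi f\|\to0$. Gronwall's inequality transfers these conclusions to (5). Hence $e(W,b)\to0$ in probability, uniformly over deterministic $b$.

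The map $\xi\mapsto f(t)$ in (5) is Lipschitz, so the Gaussian Poincaré inequality bounds the operator norm of ${\rm Cov}_\xi f(t)$ by $C$. Because $f$ is centered,
$$
\mathbb E_\xi\|(W-W')f\|^2\le C\,|W-W'|_F^2/N ,
$$
where $|\cdot|_F$ is the Frobenius norm. By Gronwall, $e$ is a $C/N$-Lipschitz function of the standard Gaussian matrix $\sqrt NW$ on $\{\|W\|_{\rm op}\le3\}$. Extend it to all matrices with the same Lipschitz constant. A fixed deviation from its median has probability at most $2e^{-cN^2}$. Since $e$ is also Lipschitz in $b$, a union bound over the net finishes the proof. ∎

The trial average itself need not be Gaussian. We will show that its recurrent input is a Gaussian field plus a remainder that can be controlled.

Call a law of $(f,h)\in\mathbb R^k\times\mathbb R^k$ *attainable* if the following holds for each of its weak neighborhoods: with probability not tending to zero, there is an $F\in[-1,1]^{N\times k}$ for which the empirical law of the rows of $(F,WF)$ lies in that neighborhood. The matrix $F$ may depend on $W$ in any way.

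**Lemma 2.** *An attainable pair can be coupled with a centered Gaussian vector $\eta$ of covariance $\mathbb E ff^{\mathsf T}$, and a standard Gaussian vector $\zeta$ independent of $\eta$, so that*
$$
\|a\cdot(h-\eta)\|\le\|\Pi(a\cdot f)\|\qquad\text{for all }a\in\mathbb R^k.\tag{6}
$$
*Here $\Pi$ is the orthogonal projection in $L^2$ onto the span of the coordinates of $\zeta$.*

For $k=1$ this is a form of Gordon's inequality [6]. For larger $k$ the usual proof breaks down, because overlap matrices need not be symmetric. We repair it with the following result of Panchenko.

Let $\Sigma_N$ be a finite set of $N\times k$ matrices with $F^{\mathsf T}F=N\,{\rm Id}$, carrying a random Hamiltonian. Write $R=F^{\mathsf T}F'/N$ for the overlap of two Gibbs samples. Take independent Gaussian processes $h_\iota$ with covariances $\prod_j(\lambda_j^{\mathsf T}R^{\circ p}\lambda_j)^{n_j}$, where $R^{\circ p}$ is the entrywise power. There is one process for each finite choice of positive integers $p,n_j$ and rational $\lambda_j\in[-1,1]^k$. Add $N^{3/8}\sum_\iota c_\iota u_\iota h_\iota$ to the Hamiltonian, where the $c_\iota>0$ make the variances summable and the $u_\iota$ are independent and uniform on $[1,2]$.

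Suppose that the log partition function has standard deviation $O(\sqrt N)$, uniformly for bounded $u$. Then the Ghirlanda–Guerra identities for these covariances hold asymptotically, on average over $u$ [7,8]. By the synchronization theorem [8], $R$ is almost surely symmetric and positive semidefinite in every limiting array that satisfies these identities. Consequently
$$
\mathbb E\langle{\rm dist}(R,\mathcal P)\rangle\to0,\qquad \mathcal P=\{R=R^{\mathsf T}:0\preceq R\preceq{\rm Id}\},\tag{7}
$$
where angle brackets denote the Gibbs average.

*Proof of Lemma 2.* If $a\cdot f=0$ almost surely, then so is $a\cdot h$, because $W$ is bounded. After a linear change of variables we may therefore assume $\mathbb Eff^{\mathsf T}={\rm Id}$. At a vanishing cost in norm, we may also require $F^{\mathsf T}F=N\,{\rm Id}$. For finitely many smooth compactly supported functions $\chi_l$, put
$$
\Psi(F,h)=-\sum_l\Big(N^{-1}\sum_i\chi_l(F_i,h_i)-\mathbb E\chi_l\Big)^2,
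$$
where $\mathbb E\chi_l$ refers to the given law. Attainability and Gaussian concentration give $\limsup_N\mathbb E\max_F\Psi(F,WF)=0$. Restrict $F$ to a net $\Sigma_N$ of fixed accuracy and size $e^{O(N)}$.

Let $G,G'$ be independent standard Gaussian $N\times k$ matrices. Define
$$
\mathcal H_F(h,S)=\max_{O\in\mathbb R^{N\times k},\ O^{\mathsf T}O=N\,{\rm Id}}N\Psi(F,h+OS),
$$
and evaluate it at
$$
h=\sqrt s\,WF+\sqrt{1-s}\,G,\qquad S=\sqrt{1-s}\,G'^{\mathsf T}F/N,\qquad 0\le s\le1 .
$$
The function $\mathcal H_F$ is Lipschitz. It is a maximum of functions whose Hessians in $S$ are $O(N)$, so its distributional Laplacian in $S$ is at least $-CN$.

For $0<s<1$, almost surely $\mathcal H_F$ is differentiable at $(h,S)$ and $S$ is invertible. Its gradients in $h$ and $S$ are then $U$ and $V=O^{\mathsf T}U$, where $O$ is a maximizer and $|U|_F^2\le CN$. Varying $O$ perpendicularly to its columns gives $({\rm Id}-OO^{\mathsf T}/N)US^{\mathsf T}=0$. Hence
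$$
V^{\mathsf T}V=N\,U^{\mathsf T}U.\tag{8}
$$

Let $\Phi(s)$ be $(\beta N)^{-1}$ times the expected log partition function of $\beta\mathcal H_F$, with Panchenko's perturbation added. The perturbation changes $\Phi$ by $o(1)$. The log partition function is $O(\sqrt N)$-Lipschitz in the Gaussian variables, so (7) applies at each $s$.

The row covariances of $h$ and $S$ between configurations $F$ and $F'$ have $s$-derivatives $R-{\rm Id}$ and $-R/N$. The first vanishes when $F=F'$, so second derivatives of $\mathcal H_F$ in $h$ do not enter. Gaussian interpolation, justified by mollifying $\mathcal H_F$, gives
$$
\Phi'(s)\le\frac CN+\frac\beta{2N}\,\mathbb E\Big\langle({\rm Id}-R)\cdot U^{\mathsf T}U'+\frac1NR\cdot V^{\mathsf T}V'-|U|_F^2\Big\rangle ,
$$
where the dot is the Frobenius product.

If $R\in\mathcal P$, Cauchy–Schwarz and (8) bound the first two terms together by $(|U|_F^2+|U'|_F^2)/2$. On averaging, this cancels the third term. For general $R$ the error is at most $CN\,{\rm dist}(R,\mathcal P)$. Thus (7) and dominated convergence give $\Phi(1)\le\Phi(0)+o(1)$. Letting $\beta\to\infty$ and then refining the net, we obtain
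$$
\limsup_N\mathbb E\max_{F,O}\Psi\big(F,\,G+OG'^{\mathsf T}F/N\big)=0 .
$$

Now let the $\chi_l$ exhaust a countable dense family. Along a subsequence of maximizers, with typical $G,G'$, the empirical law of the rows of $(F,G,G',OG'^{\mathsf T}F/N)$ converges to that of some $(f,\eta,\zeta,r)$. Here $\eta$ and $\zeta$ are independent standard Gaussians, and $(f,\eta+r)$ has the given law. The last block has normalized Gram matrix $S^{\mathsf T}S$, where $S=G'^{\mathsf T}F/N\to\mathbb E\zeta f^{\mathsf T}$ by uniform integrability. Fatou's lemma gives (6). ∎

We next show that the fluctuations persist, and maintain a stability margin of order $\epsilon^2$, as long as the trial average is small. No stationarity is assumed. From here on, $c$ and $C$ do not depend on $g$.

**Lemma 3.** *There are absolute constants $\delta_0,c_1>0$ and a time $t_0(g)$ with the following property. In (3), let $b=Z+y$, where $Z,y$ are $L^2$-continuous and vanish up to $t_0$, and $Z(t)$ is centered Gaussian. Suppose that, for some $\delta\le\delta_0$,*
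$$
X:=\|Z\|\le\delta\epsilon^{1/2},\qquad Y:=\|y\|\le\delta\epsilon^{3/2}\qquad\text{up to time }t_1 .\tag{9}
$$
*Put $\bar a(t)=\|\psi_t'(Z(t))\|$. Then, for $t_0\le s\le t\le t_1$,*
$$
q(t)\ge c_1\epsilon,\qquad K(t,t)\ge c\epsilon,\qquad \int_s^t(1-\bar a)\ge c\epsilon^2(t-s)-C .\tag{10}
$$

*Proof.* Equation (3) implies $d\sqrt q/dt\le-\sqrt q+\sqrt{K(t,t)}$, so $q\le1$. Poincaré's inequality and the symmetric unimodality of $\psi'^2$ give $K(t,t)\le q\,\mathbb E\psi'(z)^2$. For $g\le2$ this is at most $q(1+C\epsilon-cq)$. Hence $q\le C\epsilon$ for every $g$.

Let $a=\psi_t'(0)=\mathbb E[z\psi(z)]/q$. At fixed $q$ it increases with $g$. Comparing with gain $\min(g,2)$ gives
$$
a\ge c,\qquad a\ge1+\epsilon-8q .\tag{11}
$$

*Bounds on the kernel.* Let $n_t(b)$ be the part of $\psi(b+z(t))$ of Hermite degree at least two in $z(t)$. For $b=0$,
$$
\|n_t(0)\|\le C\epsilon\,a\sqrt q,\qquad \mathbb E\,n_t(0)n_s(0)\ge c\,a(t)a(s)\Delta(t,s)^3 .\tag{12}
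$$
For $g\le2$, the first bound follows from $\|n_t(0)\|\le q\|\psi''(z)\|\le Cq^{3/2}$. For $g\ge2$, it follows from $\|\psi(z)\|\le\min(1,g\sqrt q)\le Ca\sqrt q$.

For the second bound, the Fourier transform of $\psi_t'$ is proportional to $e^{-q\omega^2/2}\,\omega/\sinh(\pi\omega/2g)$. It is positive, so every term of the Hermite series $\sum_{j\ge2}\psi_t^{(j)}(0)\psi_s^{(j)}(0)\Delta^j/j!$ is nonnegative. It also decreases in $|\omega|$, and loses only a bounded factor between $0$ and $1$. Therefore $|\psi_t'''(0)|\ge ca$, and the term $j=3$ suffices.

Assume provisionally that $q\ge c_1\epsilon$ on $[t_0,t_1]$. We will recover $q\ge2c_1\epsilon$, so continuity removes this assumption. In this proof, $o(1)$ tends to zero with $\delta_0$, uniformly in $g$, at fixed $c_1$.

On $[t_0,t_1]$ the first three derivatives of $\psi_t$ are bounded in terms of $c_1$, and $\psi_t''(0)=0$. For $\alpha=\psi_t'(b)$, the variance is therefore $O(X^4+Y^2)$, and $\mathbb E\alpha-\mathbb E\psi_t'(Z)=O(XY+Y^2)$. By (9),
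$$
{\rm Var}\,\alpha=o(1)\epsilon^2,\qquad \mathbb E\alpha=\bar a+o(1)\epsilon^2=a+o(1)\epsilon .\tag{13}
$$
Also $\|n_t(b)-n_t(0)\|=o(1)\epsilon^{3/2}$. Indeed, for $g\le2$ this norm is at most $Cq\|b\|$. For $g\ge2$, its square is at most $\|\psi(b+z)-\psi(z)\|^2\le2\,\mathbb E|\psi_t(b)|$. Before $t_0$ all these errors vanish.

Let $\rho=\Delta(t,s)/\sqrt{q(t)q(s)}$. We have
$$K=\Delta\,\mathbb E[\alpha(t)\alpha(s)]+\mathbb E[n_t(b(t))\,n_s(b(s))],$$
and functions of Hermite degree at least two have correlation at most $\rho^2$. Set $\gamma=(1-\delta'\epsilon^2)\mathbb E\alpha$, with a fixed $\delta'=o(1)$ large enough to absorb the errors. Then (12) and (13) give
$$
1+c\Delta(t,s)^2\le\Lambda:=\frac{K(t,s)}{\gamma(t)\gamma(s)\Delta(t,s)}\le1+C_0\epsilon^2\qquad(0\le s,t\le t_1).\tag{14}
$$
Once $\delta_0$ is small enough, the constants $c$ and $C_0$ here do not depend on $c_1$.

*A change of time.* Put $A(t)=\int_0^t\gamma$, and define
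$$
D(A(t),A(s))=e^{t-A(t)+s-A(s)}\Delta(t,s),\qquad d(A)=D(A,A).
$$
Then $(\partial_A+1)(\partial_{A'}+1)D=\Lambda D$ and $D(A,0)=\epsilon e^{-A}$. It follows that
$$
d'\le C_0\epsilon^2d,\qquad d(A+\tau)\ge d(A)\,e^{-2\tau}\sum_{j\ge0}\frac{\tau^{2j}}{j!^2}\ge\frac{c\,d(A)}{\sqrt{1+\tau}} .\tag{15}
$$
The first inequality restates the differential bound on $\sqrt q$. The second comes from iterating the integral equation for $e^{A+A'}D$ on the square $[A,A+\tau]^2$, using $\Lambda\ge1$.

For $0<\nu\le1/2$, define
$$
M_\nu(A)=\tfrac12d(A)+(1-\nu)\int_0^Ae^{-\nu(A-A')}D(A,A')\,dA' .
$$
This quantity decreases in $\nu$. Multiplying the equation for $D$ by $e^{-\nu(A-A')}$ and integrating by parts in $A'$ gives
$$
M_\nu'=-\nu d+\int_0^Ae^{-\nu(A-A')}(\Lambda-1+\nu^2)D(A,A')\,dA' .\tag{16}
$$

*The function $d$ cannot fall quickly.* We claim that for each $0<\mu\le1/4$,
$$
d(A')\le C_\mu e^{\mu\epsilon^2(A-A')}d(A)\qquad(0\le A'\le A),\tag{17}
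$$
once $A$ exceeds a value depending only on $\mu$ and $g$. If $\epsilon$ exceeds a small absolute constant, (15) already proves this.

Otherwise, let $A_1$ maximize $e^{\mu\epsilon^2A'}d(A')$ on $[0,A]$, and put $d_1=d(A_1)$. By (15), $A_1\ge\epsilon^{-2}$ for large $A$, and $d\ge e^{-C_0}d_1$ on $[A_1-\epsilon^{-2},A_1]$. Integrate (16) over this interval with $\nu=L\epsilon$. Using $D(A,A')^2\le d(A)d(A')$ to bound the initial value, we find
$$
0\le\frac{Cd_1}{L\epsilon}-\frac{Le^{-C_0}d_1}{\epsilon}+2(C_0+L^2)\max M_{L\epsilon}.
$$
For a large absolute $L$, it follows that $M_{L\epsilon}\ge cd_1/\epsilon$ somewhere in the interval.

From that point until $A$, the integral of $d$ is at most $Cd_1/(\mu\epsilon^2)$. Take $\nu=c'\mu\epsilon$ with $c'$ small and absolute. Since $M_\nu\ge M_{L\epsilon}$ and $M_\nu'\ge-\nu d$, we get $M_\nu(A)\ge cd_1/\epsilon$. On the other hand, for $\epsilon\le c'$ the choice of $A_1$ gives $M_\nu(A)\le C\sqrt{d(A)d_1}/\nu$. Hence $d(A)\ge c\mu^2d_1$, which proves (17).

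*The variance stays positive.* Whenever $q\le\epsilon/16$, (11) and (13) give $\gamma\ge1+\epsilon/4$. Recall that $q=d\,e^{2(A-t)}$. Over a stretch of such times from $A'$ to a large $A$, (17) with $\mu=1/4$ shows that $q$ is multiplied by at least $ce^{3\epsilon(A-A')/20}$.

Thus the unforced solution has $q\ge\epsilon/16$ at some time $t_2$ beyond which (17) applies. We will take $t_0\ge t_2$. After $t_2$ we then have $q\ge c\epsilon/16=:2c_1\epsilon$, with $c_1$ absolute, as promised. Moreover $K(t,t)\ge q(\mathbb E\alpha)^2\ge c\epsilon$.

*The margin.* For a small absolute $\theta$, let $\mathcal L=M_{\theta\epsilon/8}-\theta M_{\epsilon/2}\ge0$. By (14) and (16),
$$
\mathcal L'\ge\tfrac38\theta\epsilon d+\int_0^Ae^{-\epsilon(A-A')/2}\big[\Lambda-1-\theta(C_0+1)\epsilon^2\big]D\,dA' .
$$
For $A'\ge A(t_2)$, the bracket times $D$ is at least
$$
\epsilon^2(c\rho^3-C\theta\rho)\sqrt{d(A)d(A')}\ge-C\theta^{3/2}\epsilon^2\sqrt{d(A)d(A')} .
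$$
By (17), these times contribute at least $-C\theta^{3/2}\epsilon d$. Earlier times contribute at least $-C\theta\epsilon d\,e^{-c\epsilon(A-A(t_2))}$. So $\mathcal L'\ge\theta\epsilon d/4$ for large $A$.

Integrating this over the last $\epsilon^{-2}$ units and using (15) gives $\mathcal L\ge cd/\epsilon$. Conversely, (17) with $\mu=\theta/8$ gives $\mathcal L\le Cd/\epsilon$. Choose $t_0$ so that $A(t_0)$, which is determined by the unforced solution, is large enough for all these estimates. Then $\mathcal L'\ge c\epsilon^2\mathcal L$, and
$$
d(A)\ge c\,e^{c\epsilon^2(A-A')}d(A')\qquad(A\ge A'\ge A(t_0)).
$$
Since $q$ is comparable to $\epsilon$ and $\gamma\ge c$, this says that $\int_s^t(1-\gamma)\ge c\epsilon^2(t-s)-C$. Finally, $\bar a=\gamma+o(1)\epsilon^2$ by (13). ∎

The three lemmas combine to give the lower bounds.

*Proof of (a).* Let $I$ be a small absolute multiple of $\epsilon^{7/2}$. Suppose that, with probability not tending to zero, some stimulus brings $\sigma^2$ below half the lower bound on $K$ in (10) at a time in $[t_0,T]$.

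Sample $b$, $f=\mathbb E_\xi\psi(x)$ and $h=Wf$ on a time grid of mesh $\ell$ containing $t_0$. These paths are Lipschitz in norm, and they vanish up to $t_0$ because $\psi$ is odd. Their empirical laws have bounded second moments. By compactness, there is a law each of whose neighborhoods is reached by such a stimulus with probability not tending to zero.

Apply Lemma 2 to its $(f,h)$ marginal, and restore $b$ from its conditional law given $(f,h)$. Interpolate $b$ linearly, and keep the other variables constant between grid points. Define $Z$ by $\dot Z=-Z+\eta$, $Z(0)=0$, and put $y=b-Z$. Lemma 1, (6) and lower semicontinuity of $L^2$ norms give
$$
\dot X\le-X+\|\psi_t(b)\|+O(\ell),\qquad \dot Y\le-Y+\|\Pi\psi_t(b)\|+I+O(\ell).\tag{18}
$$
The constants in $O(\ell)$ depend on $g$ and $T$. For small $\ell$, this path $b$ violates the bound on $K$ in (10). To reach a contradiction, it is enough to show that (9) can never cease to hold.

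Suppose that (9) holds up to the present time, so that Lemma 3 applies. Put
$$
w=\psi_t(Z+y)-\psi_t(Z),\qquad e=\psi_t(Z)/\|\psi_t(Z)\|,\qquad p=\mathbb E[ew],
$$
with $e=0$ if $X=0$. Since $Z$ is independent of $\zeta$, we have $\Pi\psi_t(b)=\Pi w$. We claim that
$$
p^2+\|\Pi w\|^2\le\Gamma^2Y^2,\qquad \Gamma=\bar a+CXY .\tag{19}
$$

Let $\chi$ be a unit vector in the span of $e$ and the coordinates of $\zeta$. Its moments are bounded, because $\psi_t$ is odd and concave on the positive axis. Since $e^2$ increases with $|Z|$ while $\psi_t'(Z)^2$ decreases, Chebyshev's association inequality gives $\|\chi\psi_t'(Z)\|\le\bar a$.

We may assume $Y>0$. Set $\lambda=Y/\bar a$, and let $S$ be the supremum of $\psi_t'$ within distance $2a\lambda|\chi|$ of $Z$, where $a=\psi_t'(0)$ is the Lipschitz constant of $\psi_t$. Then, pointwise,
$$
\chi w\le\frac{y^2}{2\lambda}+\frac\lambda2\chi^2S^2,\qquad S\le\psi_t'(Z)+C\lambda|Z\chi| .
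$$
For the first inequality, use $|w|\le S|y|$ if $|y|\le2a\lambda|\chi|$, and $|w|\le a|y|$ otherwise. The second holds because $\psi_t'$ decreases away from zero and $|\psi_t''(u)|\le C|u|$. Taking expectations gives $\mathbb E\chi w\le(\bar a+CXY)Y$, which proves (19).

Poincaré's inequality gives $\|\psi_t(Z)\|\le\bar aX$. Hence
$$\|\psi_t(b)\|^2\le\Gamma^2X^2+2\Gamma X|p|+CY^2 .$$
Insert this and (19) in (18), and use $2uv\le\Gamma u^2+v^2/\Gamma$:
$$
\begin{aligned}
\tfrac d{dt}X^2&\le2(\Gamma-1)X^2+2X|p|+CY^2+O(\ell)X,\\
\tfrac d{dt}Y^2&\le2(\Gamma-1)Y^2-p^2/\Gamma+2(I+O(\ell))Y .
\end{aligned}
$$
Thus the term through which the stimulus can enlarge $Z$ coherently also drains $y$.

Let $\mathcal E=Y^2+\lambda_0\epsilon^2X^2$. Completing the square in $p$ and taking $\ell$ small gives
$$
\dot{\mathcal E}\le2\big(\bar a-1+C(\delta^2+\lambda_0)\epsilon^2\big)\mathcal E+4I\sqrt{\mathcal E}.
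$$
For small absolute $\delta$ and $\lambda_0$, (10) implies $\sqrt{\mathcal E}\le CI/\epsilon^2$. Hence
$$
Y\le CI/\epsilon^2,\qquad X\le CI/\epsilon^3 .
$$
If $I/\epsilon^{7/2}$ is small enough, both inequalities in (9) are strict. By continuity they hold up to $T$, which is the contradiction we sought. ∎

*Proof of (c).* Ordinary mean-field theory for two trials applies directly. It gives (3) with $b=Z+y$, where $\dot y=-y+H$. The Gaussian process $Z$ is independent of $y$, and is driven by a field of variance $\|\psi_t(b)\|^2$. Thus $Y\le I$.

As long as (9) holds, Poincaré's inequality conditional on $y$, together with the symmetric unimodality of $\psi_t'^2$, gives $\|\psi_t(b)\|^2\le\bar a^2X^2+CY^2$. Therefore
$$\tfrac d{dt}X^2\le2(\bar a-1)X^2+CI^2,$$
and (10) gives $X\le CI/\epsilon$. For $I\le c\epsilon^{3/2}$, condition (9) persists, and Lemma 3 gives the result. ∎

It remains to construct a stimulus that meets the bound.

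*Proof of (b).* In both constructions below, two trials have jointly Gaussian mean-field limits $x,x'$ with equal marginals. Now write $\bar a=\|\psi'(x)\|$. The Hermite expansion and the inequality $1-\rho^j\le j(1-\rho)$ give $\|\psi(x)-\psi(x')\|\le\bar a\|x-x'\|$. Hence
$$
\tfrac d{dt}\|x-x'\|\le(\bar a-1)\|x-x'\| .\tag{20}
$$

Suppose first that $\epsilon$ is below a small absolute constant. Draw a standard Gaussian vector $v_0$. Recursively set $v_{l+1}=W^{\mathsf T}e_l$, where $e_0,e_1,\ldots$ is the Gram–Schmidt basis of $v_0,v_1,\ldots$ in the norm $\|\cdot\|$. After the onset time $t_*$, apply
$$
H=Iv,\qquad v=n^{-1/2}\sum_{l<n}v_l,\qquad I=L\epsilon^{7/2},
$$
with $L$ a large absolute constant. The amplitude tends to $I$ in probability, and we set $H=0$ if it exceeds $2I$.

By Gaussian conditioning, $v_0,\ldots,v_n$ are independent standard Gaussian vectors, $\|e_l-v_l\|\to0$, and
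$$
W=N^{-1}\sum_{l<n}e_lv_{l+1}^{\mathsf T}+({\rm Id}-P)W' .
$$
Here $P$ projects onto $e_0,\ldots,e_{n-1}$, and $W'$ is a copy of $W$ independent of the $v_l$. We claim that, as $N\to\infty$ and then $n\to\infty$, the limiting activity is
$$
x=m(t)v+z(t),\qquad \dot m=(a-1)m+I\,\mathbf 1_{t\ge t_*},\qquad a=\mathbb E\psi'(x),\qquad m(0)=0.\tag{21}
$$
In this limit $v$ is standard Gaussian, and $z$ is an independent Gaussian process driven by a field of covariance $\mathbb E\psi(x(t))\psi(x(s))$.

To check the claim, run the network $W'$ with the prescribed input $(am+I\mathbf 1_{t\ge t_*})v$. Ordinary mean-field theory gives (21) and $\|PW'\psi(x)\|\to0$. Gaussian integration by parts gives $N^{-1}v_l^{\mathsf T}\psi(x)\to am/\sqrt n$ for $l<n$, and the limit is zero for $l=n$. This trajectory therefore solves (2) with an asymptotic error $O(n^{-1/2})$ on bounded intervals, and Gronwall's inequality proves the claim. We let $n$ grow sufficiently slowly with $N$.

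Let $\Delta$ now denote the full covariance of $x$ in (21), and $q$ its diagonal. As long as $m\le\epsilon$, Poincaré's inequality gives
$$
\dot q\le(\bar a^2-1)q+C\epsilon^2,\qquad \bar a^2\le1+C\epsilon-c\min(q,1).
$$
Hence $q\le C\epsilon$, $|a-1|\le C\epsilon$ and $\bar a\le a+C_1\epsilon^2$, with constants independent of $L$ once $I\le\epsilon$.

The higher Hermite terms are nonnegative, as in (12), so
$$
(\partial_t+1)(\partial_s+1)\Delta\ge a(t)a(s)\big[\Delta+m(t)m(s)\big].
$$
Put $A(t,s)=\int_s^ta$ and $B(t,s)=\int_s^t(1-a)$, so that $m(t)=I\int_{t_*}^te^{-B(t,s)}ds$. Iterating the last inequality and inserting this formula gives
$$
\begin{aligned}
q(t)&\ge\sum_{j\ge0}\Big(\int_0^te^{-(t-s)}\frac{A(t,s)^j}{j!}a(s)m(s)\,ds\Big)^2\\
&=I^2\sum_{j\ge0}\Big(\int_{t_*}^te^{-B(t,s)}\int_0^{A(t,s)}\frac{e^{-u}u^j}{j!}\,du\,ds\Big)^2 .
\end{aligned}
$$
By Markov's inequality, the inner integral is at least $1/2$ when $A(t,s)\ge2(j+1)$. Consequently, for $4\le\tau\le t-t_*$,
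$$
I\int_{t_*}^{t-\tau}e^{-B(t,s)}ds\le C\sqrt{\epsilon/\tau}.\tag{22}
$$

Taking $\tau=L_1/\epsilon$ gives
$$m\le C\epsilon/\sqrt{L_1}+IL_1e^{CL_1}/\epsilon ,$$
and the second term alone bounds $m$ when $t-t_*<\tau$. This is less than $\epsilon$ if $L_1$ is large and $\epsilon$ is small. The assumption $m\le\epsilon$ therefore holds at all times.

Next take $\tau=1/(4C_1\epsilon^2)$. For large $L$, (22) bounds the integral of $e^{-B}$ by $\tau/e$. So each $t\ge t_*+2\tau$ has an $s\in[t-2\tau,t-\tau]$ with $B(t,s)\ge1$. Stepping backward in this way gives $B(t,0)\ge2C_1\epsilon^2t-C'$. Hence $\int_0^t(1-\bar a)\ge C_1\epsilon^2t-C'$, and (20) proves (b) for small $\epsilon$.

For the remaining $\epsilon$, any absolute amplitude in the units of (2) is admissible. Apply $H=20\cdot\mathbf 1-W\mathbf 1$, where $\mathbf 1$ is the vector of ones. Its amplitude is at most $23$ when $\|W\|_{\rm op}\le3$, and we set $H=0$ otherwise. Equation (2) becomes
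$$\dot x=-x+20\cdot\mathbf 1+W(\psi(x)-\mathbf 1),$$
to which ordinary mean-field theory applies. Its Gaussian limit eventually has mean at least $10$. The standard deviation $s\le2$ then obeys
$$
\dot s\le-s+2e^{-10g}+2e^{-6/s^2}\le-s/2+2e^{-10g}.
$$
So eventually $s\le5e^{-10g}$, and $\bar a^2\le16g^2e^{-20g}+g^2e^{-12/s^2}\le1/4$. Again (20) completes the proof. ∎

Earlier calculations locate the boundary of chaos for particular input ensembles that are independent of the connectivity. These include white noise [9,10], randomly phased sinusoids [3,11], common input to balanced networks [4], and input to a fraction of the neurons [12]. In low-dimensional systems, open-loop forcing has been optimized for small amplitude [13]. For Eq. 1, the fixed points have been counted and their instability analyzed [14]. We know of no earlier lower bound that covers all waveforms together with arbitrary dependence on the connectivity.

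The stimulus in (21) turns an approximate left eigenvector at the edge of the spectrum into an effective rank-one feedback loop. Its mean-field equation is of the kind studied in networks with added low-rank structure [15,16]. The decomposition in Lemma 2 is modeled on the representation of a circular operator by creation and annihilation operators [17]. A related bound for one-dimensional projections of Gaussian data appears in [18], and Mourrat [19] used synchronization to obtain one-sided bounds for nonconvex vector spin glasses.

The theorem has several limits. It concerns the symmetric rate function, and times that are arbitrary but fixed as $N$ grows. It bounds the amplitude at every instant, so it does not address rare strong pulses of small average power. It also measures suppression of ongoing activity, and does not exclude stable states that only specially prepared initial conditions would reach. We have not determined the numerical constants.

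Within these limits, the best constant pattern is as effective as any waveform, up to a constant factor. Near the onset of chaos, the large savings come from the spatial structure of the input. This suggests that experiments using patterned stimulation to reduce variability may gain more by matching the pattern to the circuit than by varying its frequency.
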